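# Memory as a constraint qualification in the optimal control of a fractional diffusion equation with state constraints

Claude

*Autonomous unpublished manuscript*

**Keywords:** Fractional differential equation; Optimal control; State constraints; Lagrange multiplier; Unique continuation

**Abstract.** We study state constrained control of a diffusion equation with a Riemann–Liouville derivative of order $0<\alpha<1$ in a bounded domain of $\mathbb R^N$. Mophou and N'Guérékata obtained a Lagrange multiplier under a Slater type condition on the whole space-time cylinder. Under an interiority assumption on the constraint sets, which does not involve the source term, we show that it suffices to check the constraints on an arbitrarily short initial time interval.

Consider in particular continuous two-sided state bounds, strictly separated and inactive on the parabolic boundary, control bounds $a\le -c<0<c\le b$, and a source in $L^r$ with $r\ge2$ and $r>N/2+1/\alpha$. For irrational $\alpha$, a feasible problem has a multiplier in $L^{r/(r-1)}$ if and only if two admissible controls differ on a short initial interval, and the multiplier is then unique. Uniqueness can fail for every rational $\alpha$. For arbitrary $\alpha$ we characterize the existence of a multiplier for all targets, provided that $N\ge2$ or $\alpha<2/3$.

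## 1. Introduction

Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a bounded connected open set of class $\mathcal C^2$, and let $T>0$ and $0<\alpha<1$. Write $Q=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$ and $Q_\delta=\Omega\times(0,\delta)$. Given a source $h$ and a control $v$ in $L^2(Q)$, the state $y=\mathbb T(v)$ solves

$$
\begin{cases}D^\alpha_{RL}y-\Delta y=h+v&\text{in }Q,\\ y=0&\text{on }\Sigma,\\ I^{1-\alpha}y(0^+)=0&\text{in }\Omega.\end{cases}\tag{1}
$$

Such equations describe diffusion slowed down by trapping [14], and their solutions depend at each time on their whole past.

For equations of integer order, multiplier rules with state constraints usually rest on a constraint qualification. Zowe and Kurcyusz [20] gave the standard abstract one. Casas [5,6] treated pointwise constraints under Slater conditions. Bergounioux and Tiba [2] obtained decoupled optimality systems from an interiority condition in a space that can be adapted to the problem. Uniqueness of the multiplier requires further conditions in general; see Shapiro [19].

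In the fractional setting, Mophou [16] studied (1) without state constraints. Antil, Brown, Verma and Warma [1] treated pointwise state constraints for a space-fractional parabolic equation under Slater's condition. Moon [15] proved a maximum principle for state constrained Volterra equations with singular kernels. The work closest to ours is that of Mophou and N'Guérékata [17], who considered

$$
\min\ J(y,v)=\frac12\|y-z_d\|^2_{L^2(Q)}+\frac\nu2\|v\|^2_{L^2(Q)},\qquad y=\mathbb T(v),\quad y\in K,\quad v\in\mathcal U_{ad}.\tag{2}
$$

Here $z_d\in L^2(Q)$ and $\nu>0$. The sets $K\subset X:=L^2(0,T;H^2(\Omega)\cap H^1_0(\Omega))$ and $\mathcal U_{ad}\subset L^2(Q)$ are nonempty, closed and convex. Their Theorem 3.8 gives a multiplier in $L^2(Q)$ and a decoupled optimality system under the following condition (their (49)).

**(S)** There are $\varepsilon>0$ and a bounded subset of $\mathcal U_{ad}$ such that, for every $k$ in the unit ball of $L^2(Q)$, this subset contains a control $v_k$ with $\mathbb T(v_k-\varepsilon k)\in K$.

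In this paper we show that the memory of the equation does most of the work of (S). Our results are the following.

* Theorem 3.4 assumes that $h$ and the controls lie in $L^r(Q)$, $2\le r<\infty$. It gives a multiplier in $L^{r/(r-1)}(Q)$ under an interiority condition independent of $h$ and a condition attached to an arbitrarily small $Q_\delta$. It also gives a uniqueness criterion. It contains the theorem of [17], and it applies to two-sided pointwise constraints, for which (S) is false whenever $N\ge2$ or $\alpha<2/3$.
* Theorem 3.9 concerns irrational $\alpha$, control bounds $a\le-c<0<c\le b$, and state constraints with nonempty interior that are inactive on $(0,\delta)$. A multiplier exists if and only if the constraints do not determine the control on $Q_\delta$, and it is then unique. Both existence and uniqueness can fail for every rational $\alpha$ (Proposition 3.11).
* Theorem 3.10 concerns the same state constraints, bounded control bounds $a<b$, and any $\alpha\in(0,1)$. It gives a condition on $Q_\delta$ which is sufficient for a multiplier to exist for every target, and which is necessary if $N\ge2$ or $\alpha<2/3$.

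The passage from an interiority condition at $h$ to a multiplier is classical [2,20]. Our point is that this condition follows from information near $t=0$. The tool is a unique continuation property that comes from inverse problems. Kinash and Janno [11] used memory to recover a function from its values and its fractional derivative on a final interval. Janno and Kian [10] compared the branches of the Laplace transform to recover separated sources for irrational $\alpha$. Janno [9] recovered general sources from boundary data for irrational $\alpha$. Lemma 2.6 adapts the branch comparison of [10] to $L^s$ solutions that vanish on a measurable set. Density phenomena of the same nonlocal origin appear in Bucur [4]. We know of no earlier use of these ideas as a constraint qualification.

Section 2 collects the properties of the state equation and of its adjoint. Section 3 contains the multiplier theorems and the examples. Section 4 closes with some remarks.

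## 2. Preliminaries

We write $\|\cdot\|_\sigma$ for the norm of $L^\sigma(Q)$, and we omit $dx\,dt$ in integrals over $Q$.

**Definition 2.1.** For $\gamma>0$ set

$$
I^\gamma f(t)=\frac1{\Gamma(\gamma)}\int_0^t(t-\tau)^{\gamma-1}f(\tau)\,d\tau,\qquad I_-^\gamma f(t)=\frac1{\Gamma(\gamma)}\int_t^T(\tau-t)^{\gamma-1}f(\tau)\,d\tau .
$$

Let $D^\alpha_{RL}=\partial_tI^{1-\alpha}$, $L=D^\alpha_{RL}-\Delta$ and $L^*=-I_-^{1-\alpha}\partial_t-\Delta$. We denote by $W$ the space of $y\in X$ such that $I^{1-\alpha}y\in H^1(0,T;L^2(\Omega))$ and $I^{1-\alpha}y(0)=0$.

Let $A=-\Delta$ with Dirichlet conditions. Let $(e_j)$ be an orthonormal basis of eigenfunctions, with eigenvalues $\lambda_j>0$. We write $w_j=\int_\Omega we_j\,dx$. The following facts are standard for $1<s<\infty$ [7,13].

* In $L^s(\Omega)$ the operator $A$ has domain $D(A)=W^{2,s}(\Omega)\cap W_0^{1,s}(\Omega)$, and $\|(\zeta+A)^{-1}\|\le C/(1+|\zeta|)$ for $\operatorname{Re}\zeta\ge0$.
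* The resolvent is meromorphic, with simple poles at the points $-\lambda_j$. The residues are the projections $P_{\lambda_j}$ onto the eigenspaces.
* The $e_j$ are bounded and real analytic in $\Omega$, and their span is dense in $L^s(\Omega)$. In particular, $w\in L^s(\Omega)$ is determined by its coefficients $w_j$.

Fix $\pi/2<\vartheta<\min\{\pi,\pi/(2\alpha)\}$, and let $\Lambda$ consist of the rays $\arg z=\pm\vartheta$, oriented upwards. For $t>0$ put

$$
E(t)=\frac1{2\pi i}\int_\Lambda e^{tz}(z^\alpha+A)^{-1}dz,\qquad F(t)=AE(t)=-\frac1{2\pi i}\int_\Lambda e^{tz}z^\alpha(z^\alpha+A)^{-1}dz .
$$

The second formula uses $\int_\Lambda e^{tz}dz=0$. It shows that $F$ is holomorphic in the sector $|\arg t|<\vartheta-\pi/2$, with values in $\mathcal L(L^s(\Omega),D(A))$. The resolvent estimate gives, in the operator norm of $L^s(\Omega)$,

$$
\|E(t)\|\le Ct^{\alpha-1},\quad\|F(t)\|\le Ct^{-1},\quad\|AF(t)\|+t\|AF'(t)\|\le Ct^{-1-\alpha}.\tag{3}
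$$

Moreover $E(t)e_j=k_j(t)e_j$, where $k_j$ has Laplace transform $(z^\alpha+\lambda_j)^{-1}$. Hence

$$
I^{1-\alpha}k_j+\lambda_jI^1k_j=1.\tag{4}
$$

**Theorem 2.2** ([17, Theorem 2.10], [18]). *For $f\in L^2(Q)$ the equation $Ly=f$ has a unique solution $y\in W$, namely*

$$
y(t)=Sf(t):=\int_0^tE(t-\tau)f(\tau)\,d\tau .
$$

*The operator $S:L^2(Q)\to X$ is bounded.*

Thus $\mathbb T(v)=S(h+v)$. The adjoint $S^*$ of $S$ in $L^2(Q)$ is obtained from $S$ by the reflection $t\mapsto T-t$. It maps $L^2(Q)$ into $X$ and is the solution operator of the backward problem for $L^*$. In particular, $S^*L^*\phi=\phi$ if $\phi\in\mathcal C^\infty(\overline Q)$ vanishes near $\Sigma$ and near $t=T$.

The exponent

$$
r_*=\frac N2+\frac1\alpha
$$

will play a critical role. Note that $r_*>2$ exactly when $N\ge2$ or $\alpha<2/3$.

**Lemma 2.3.** *If $r_*<r<\infty$, then $S$ and $S^*$ are bounded from $L^r(Q)$ into $\mathcal C(\overline Q)$, and*

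$$
\|Sf(t)\|_{L^\infty(\Omega)}\le Ct^{\alpha(1-r_*/r)}\|f\|_r .
$$

**Proof.** Put $\kappa=N/(2r)<1$. The Gagliardo–Nirenberg inequality gives $\|w\|_{\mathcal C(\overline\Omega)}\le C\|Aw\|_{L^r}^{\kappa}\|w\|_{L^r}^{1-\kappa}$. By (3), the norm of $E(t):L^r(\Omega)\to\mathcal C(\overline\Omega)$ is therefore at most $Ct^{\alpha(1-\kappa)-1}$. This function belongs to $L^{r/(r-1)}(0,T)$ because $r>r_*$. Hölder's inequality gives the estimate, and the continuity of translations gives the continuity in time. □

We shall also use a scaling estimate. Let $\Phi\in\mathcal C_c^\infty(\mathbb R^{N+1})$ and $(x_0,t_0)\in Q$, and set $\phi_\ell(x,t)=\Phi(\ell(x-x_0),\ell^{2/\alpha}(t-t_0))$. The left and right derivatives of order $\alpha$ of $\Phi$ on the whole time axis are $O((1+|t|)^{-1-\alpha})$. For large $\ell$, a change of variables thus gives

$$
\|L\phi_\ell\|_\sigma+\|L^*\phi_\ell\|_\sigma\le C\ell^{\,2-2r_*/\sigma},\qquad1\le\sigma<\infty.\tag{5}
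$$

**Definition 2.4.** Let $0<\delta<T$ and $1<s\le2$. We denote by $\mathcal V_\delta$ the span of the functions $\theta(t)e_j(x)$ with $\theta\in\mathcal C_c^\infty(0,\delta)$. Then $\mathcal V_\delta\subset W\cap L^\infty(Q)$ and $L\mathcal V_\delta\subset L^\infty(Q)$. We set

$$
\mathcal H^s_\delta=\Big\{q\in L^s(Q):\int_Qq\,L\phi=0\ \text{ for all }\phi\in\mathcal V_\delta\Big\}.
$$

For a measurable set $\mathcal O\subset Q_\delta$, let $\omega(\mathcal O)$ be the set of $x\in\Omega$ for which $\{t:(x,t)\in\mathcal O\}$ has positive measure. We call $\mathcal O$ *thick* if one of the following holds:

* $\omega(\mathcal O)$ has full measure in $\Omega$;
* $\alpha$ is irrational and $\mathcal O$ has positive measure.

The elements of $\mathcal H^s_\delta$ solve the homogeneous adjoint equation for $0<t<\delta$. No equation is imposed for $t>\delta$.

**Lemma 2.5.** *Let $q\in\mathcal H^s_\delta$ and $t_0=T-\delta$. The function $u(t)=q(T-t)$ has an extension to $(0,\infty)$ which is real analytic from $(t_0,\infty)$ into $D(A)$ and bounded on $[T,\infty)$. Its Laplace transform is*

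$$
\widehat u(z)=A(z^\alpha+A)^{-1}G(z),\qquad z>0,\tag{6}
$$

*where $G$ is an entire function with values in $L^s(\Omega)$. Moreover, for every compact interval $\mathcal I\subset(0,\delta)$,*

$$
\sup_{t\in\mathcal I}\|q(t)\|_{W^{2,s}(\Omega)}\le C_{\mathcal I}\|q\|_s.\tag{7}
$$

**Proof.** We have $L(\theta e_j)=(I^{1-\alpha}\theta'+\lambda_j\theta)e_j$. By Fubini's theorem and the reflection in time, the definition of $\mathcal H_\delta^s$ means that

$$
(I^{1-\alpha}u_j)'+\lambda_ju_j=0\quad\text{in the sense of distributions on }(t_0,T).
$$

Put $g=A^{-1}I^{1-\alpha}u+I^1u$, so that $\|g\|_s\le C\|q\|_s$. Each $g_j$ is constant on $(t_0,T)$. Hence $g$ equals a fixed $g_\infty\in L^s(\Omega)$ almost everywhere on that interval. Extend $g$ by $g_\infty$ for $t\ge T$ and put $g_0=g-g_\infty$. Then $g_0$ vanishes for $t>t_0$, and

$$
\|g_\infty\|_{L^s(\Omega)}+\|g_0\|_{L^1(0,t_0;L^s(\Omega))}\le C\|q\|_s.\tag{8}
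$$

Define $V_j=\lambda_jk_j*g_j$ on $(0,\infty)$. On $(0,T)$, identity (4) gives

$$
V_j=k_j*(I^{1-\alpha}u_j+\lambda_jI^1u_j)=I^1u_j .
$$

On $(t_0,\infty)$ the function $V_j$ is smooth, and $V_j'$ is the $j$-th coefficient of

$$
U(t)=F(t)g_\infty+\int_0^{t_0}F'(t-\tau)g_0(\tau)\,d\tau .
$$

Therefore $u=U$ almost everywhere on $(t_0,T)$, and we extend $u$ by $U$. Analyticity follows from that of $F$. The boundedness on $[T,\infty)$ and estimate (7) follow from (3) and (8).

Finally, $V_j=I^1u_j$ now holds on all of $(0,\infty)$. Taking Laplace transforms gives (6) with $G(z)=g_\infty+z\widehat g_0(z)$. This function is entire because $g_0$ has compact support. □

**Lemma 2.6.** *If $q\in\mathcal H^s_\delta$ vanishes almost everywhere on a thick set $\mathcal O\subset Q_\delta$, then $q=0$ in $Q$.*

**Proof.** Let $u$, $G$ and $t_0$ be as in Lemma 2.5, and let $\omega=\omega(\mathcal O)$.

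Cover $(t_0,\infty)$ by countably many intervals $|t-t_i|<R_i$ on which $u(t)=\sum_nc_{i,n}(t-t_i)^n$ with $\sum_n\|c_{i,n}\|_{L^s}R_i^n<\infty$. For almost every $x$, all the series $\sum_n|c_{i,n}(x)|R_i^n$ converge. For almost every $x$, the resulting scalar power series also agree at the rational points of overlapping intervals. Thus $u$ has a representative which is real analytic in $t>t_0$ for almost every $x$.

For almost every $x\in\omega$, this analytic function vanishes on a set of positive measure. Hence $1_\omega u(t)=0$ for all $t>t_0$, and $1_\omega\widehat u$ extends to an entire function $H$. By (6),

$$
1_\omega A(e^{\alpha\xi}+A)^{-1}G(e^\xi)=H(e^\xi)\qquad\text{for }\xi\in\mathbb R .
$$

Both sides are holomorphic in $\xi\in\mathbb C$ outside a discrete set, so the identity holds outside that set. Fix $z>0$ such that $z^\alpha$ is not an eigenvalue of $A$, and take $\xi=\log z+2\pi in$. We obtain

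$$
1_\omega A(e^{2\pi in\alpha}z^\alpha+A)^{-1}G(z)=H(z)\qquad\text{for all }n\in\mathbb Z.\tag{9}
$$

Suppose that $\omega$ has full measure. Subtract the cases $n=0$ and $n=1$ of (9) and use the resolvent identity. Since $e^{2\pi i\alpha}\ne1$, we get $G(z)=0$.

Suppose that $\alpha$ is irrational and $|\omega|>0$. The meromorphic function $\zeta\mapsto1_\omega A(\zeta+A)^{-1}G(z)$ has no pole on the circle $|\zeta|=z^\alpha$. By (9) it takes the same value at infinitely many points of this circle, so it is constant. Its residues therefore vanish, that is, $1_\omega P_\lambda G(z)=0$ for every eigenvalue $\lambda$. The function $P_\lambda G(z)$ is real analytic in the connected set $\Omega$ and vanishes on a set of positive measure. Hence it is zero, and again $G(z)=0$.

In both cases the entire function $G$ vanishes identically. Thus $\widehat u=0$ and $q=0$. □

## 3. Optimal control

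Fix $r\in[2,\infty)$ and put $s=r/(r-1)$. Throughout this section we assume that

$$
h\in L^r(Q),\qquad\mathcal U_{ad}\subset L^r(Q),\qquad\mathcal A:=\{(y,v)\in K\times\mathcal U_{ad}:y=\mathbb T(v)\}\ne\emptyset.\tag{10}
$$

For $r=2$ this only says that (2) is feasible. The pairs in $\mathcal A$, and their components, are called *admissible*. Problem (2) has a unique solution, because $v\mapsto J(\mathbb T(v),v)$ is continuous, coercive and strictly convex, and the admissible controls form a closed convex set. We put

$$
\mathcal K_r=\{z\in K\cap W:Lz\in L^r(Q)\}.
$$

**Definition 3.1.** Let $(\bar y,\bar v)\in\mathcal A$, and let $\bar p=S^*(\bar y-z_d)$ be the adjoint state. A function $\rho\in L^s(Q)$ is a *multiplier* for $(\bar y,\bar v)$ if

$$
\int_QL(z-\bar y)\,(\bar p+\rho)\ge0\qquad\text{for all }z\in\mathcal K_r,\tag{11}
$$

$$
\int_Q(\nu\bar v-\rho)(\varphi-\bar v)\ge0\qquad\text{for all }\varphi\in\mathcal U_{ad}.\tag{12}
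$$

For $r=2$ this is the decoupled system (71)–(72) of [17]. For $f\in L^r(Q)$ we introduce the value function

$$
\mathcal J(f)=\inf\{J(z,\varphi):z\in\mathcal K_r,\ \varphi\in\mathcal U_{ad},\ Lz-\varphi=f\}.
$$

It is finite exactly on the convex set $\mathcal C=L\mathcal K_r-\mathcal U_{ad}$, which contains $h$.

**Proposition 3.2.** *The function $\mathcal J$ is convex and lower semicontinuous on $L^r(Q)$. An admissible pair that has a multiplier is optimal. The multipliers for the optimal pair form the set $-\partial\mathcal J(h)$.*

**Proof.** Convexity is clear. Let $f_n\to f$ in $L^r(Q)$ with $\mathcal J(f_n)\le\kappa$. The corresponding optimal controls $v_n$ are bounded in $L^2(Q)$, so a subsequence converges weakly to some $v\in\mathcal U_{ad}$. Then $S(f_n+v_n)\rightharpoonup S(f+v)$ in $X$, and the limit lies in $K$. Since $J$ is weakly lower semicontinuous, $\mathcal J(f)\le\kappa$.

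Consider the convex function

$$
\mathcal L_\rho(z,\varphi)=J(z,\varphi)+\int_Q\rho\,(Lz-\varphi-h)\qquad\text{on }\mathcal K_r\times\mathcal U_{ad}.
$$

We have $\int_Q(\bar y-z_d)(z-\bar y)=\int_Q\bar p\,L(z-\bar y)$. So the derivative of $\mathcal L_\rho$ at $(\bar y,\bar v)$ in the direction $(z-\bar y,\varphi-\bar v)$ is the sum of the left sides of (11) and (12). Hence $\rho$ is a multiplier if and only if $(\bar y,\bar v)$ minimizes $\mathcal L_\rho$. This means that

$$
\mathcal J(f)+\int_Q\rho\,(f-h)\ge J(\bar y,\bar v)\qquad\text{for all }f\in L^r(Q).
$$

Taking $f=h$ shows that the pair is optimal. For the optimal pair, the inequality says that $-\rho\in\partial\mathcal J(h)$. □

We replace (S) by two hypotheses.

**(H1)** For some compact set $\mathcal N\subset L^r(Q)$, the set $\mathcal C+\mathcal N$ has an interior point in $L^r(Q)$.

**(H2)** There are $\delta\in(0,T)$ and $\beta\in L^\infty(Q)$ with the following properties. The set $\{\beta\ne0\}$ is a thick subset of $Q_\delta$. For each $k\in L\mathcal V_\delta\cup\beta L^\infty(Q)$ there is $\varepsilon>0$ such that $h+\varepsilon k\in\mathcal C$.

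Hypothesis (H1) does not involve $h$, and it holds as soon as $L\mathcal K_r$ has an interior point. The compact set allows for finitely many equality constraints, as in the conditions of [3] and [12].

Hypothesis (H2) can be read off from the constraints near $t=0$. We use the following terms.

* The state constraint is *inactive at $y$ on $(0,\delta)$* if for every $\phi\in\mathcal V_\delta$ there is $\varepsilon>0$ with $y+\varepsilon\phi\in K$.
* A control $v$ is *free on $\mathcal O$* if there is $\beta\in L^\infty(Q)$ with $\{\beta\ne0\}=\mathcal O$ and $v+\beta k\in\mathcal U_{ad}$ whenever $\|k\|_\infty\le1$.

Then (H2) holds if the state constraint is inactive on $(0,\delta)$ at some admissible state, and some admissible control is free on a thick subset of $Q_\delta$. Indeed, for $(y,v)\in\mathcal A$ we have

$$
L(y+\varepsilon\phi)-v=h+\varepsilon L\phi,\qquad Ly-(v-\varepsilon\beta k)=h+\varepsilon\beta k .
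$$

**Proposition 3.3.** *Under (H1) and (H2), $\mathcal J$ is bounded on a neighbourhood of $h$ in $L^r(Q)$. In particular, $h$ is an interior point of $\mathcal C$.*

**Proof.** For integers $n\ge\max\{1,\mathcal J(h)\}$ put $\mathcal C_n=\{\mathcal J\le n\}$ and $\mathcal D_n=n(\mathcal C_n-h)$. The sets $\mathcal D_n$ are closed and convex, contain $0$, and increase with $n$. Their union $\mathcal D$ is the convex cone generated by $\mathcal C-h$.

We claim that $\mathcal D$ is dense in $L^r(Q)$. Let $q\in L^s(Q)$ satisfy $\int_Qqk\le0$ for all $k\in\mathcal D$. By (H2), $\mathcal D$ contains the linear spaces $L\mathcal V_\delta$ and $\beta L^\infty(Q)$, so $q$ annihilates both. Thus $q\in\mathcal H^s_\delta$ and $\beta q=0$. Lemma 2.6 gives $q=0$, and the claim follows from the Hahn–Banach theorem.

Let $\mathbb B$ be the closed unit ball of $L^r(Q)$. The sets $\mathcal C_n+\mathcal N$ are closed and their union is $\mathcal C+\mathcal N$. By (H1) and Baire's theorem, one of them contains a ball $f_0+2\eta\mathbb B$ with $\eta>0$. By density and compactness, $\mathcal N+h-f_0\subset\mathcal D_{n'}+\eta\mathbb B$ for some $n'\ge n$. Since $\mathcal C_n-h\subset\mathcal D_{n'}$, we obtain

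$$
2\eta\mathbb B\subset(\mathcal C_n-h)+(\mathcal N+h-f_0)\subset2\mathcal D_{n'}+\eta\mathbb B .
$$

Comparing support functions gives $\eta\mathbb B\subset2\mathcal D_{n'}$. Hence $\mathcal J\le n'$ on $h+\frac{\eta}{2n'}\mathbb B$. □

**Theorem 3.4.** *Assume (10), (H1) and (H2). A pair $(\bar y,\bar v)\in\mathcal A$ solves (2) if and only if there is $\rho\in L^s(Q)$ satisfying (11) and (12). The set of these multipliers is bounded.*

*Suppose in addition that, for some $\delta$, the state constraint is inactive at the optimal state $\bar y$ on $(0,\delta)$, and that the optimal control $\bar v$ is free on a thick set $\mathcal O\subset Q_\delta$. Then the multiplier is unique.*

**Proof.** A proper convex function that is bounded near $h$ is continuous at $h$, and its subdifferential there is nonempty and bounded [8, Chapter I]. The first part therefore follows from Propositions 3.2 and 3.3.

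For the second part, let $\rho$ be a multiplier. Testing (11) with $z=\bar y+\varepsilon\phi$, where $\phi$ runs through the linear space $\mathcal V_\delta$, gives

$$
\bar p+\rho\in\mathcal H^s_\delta.\tag{13}
$$

Testing (12) with $\varphi=\bar v\pm\beta k$ gives $\rho=\nu\bar v$ on $\mathcal O$. So the difference of two multipliers belongs to $\mathcal H^s_\delta$ and vanishes on $\mathcal O$. It is zero by Lemma 2.6. □

**Remark 3.5.** Condition (S) implies that $h$ is interior to $\mathcal C$ for $r=2$. It thus implies (H1) with $\mathcal N=\{0\}$ and (H2) with $\beta=1_{Q_\delta}$. For this $\beta$, Lemma 2.6 does not use the connectedness of $\Omega$. Hence Theorem 3.4 contains [17, Theorem 3.8].

For $r=2$, Proposition 3.3 shows that our hypotheses imply (S), so that (S) is now a conclusion. For $r>2$, the theorem also covers problems in which (S) is false; see Lemma 3.7.

Here is a class of problems in which feasibility is the only condition needed on $h$.

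**Corollary 3.6.** *Let $\alpha$ be irrational and $r=2$. Let $\mathcal U_{ad}$ consist of the functions of $L^2(Q)$ that vanish outside $\omega\times(0,T)$, where $\omega\subset\Omega$ has positive measure. Suppose that $K$ has an interior point in $X$ and restricts the state only on $(\delta,T)$, for some $\delta\in(0,T)$. If $\mathcal A\ne\emptyset$, then (2) has exactly one multiplier in $L^2(Q)$.*

**Proof.** Since $W$ is dense in $X$, the set $S^{-1}(\operatorname{int}K)$ is nonempty. It is open and contained in $\mathcal C$, which gives (H1). The state constraint is inactive on $(0,\delta)$ at every admissible state, and every control in $\mathcal U_{ad}$ is free on the thick set $\omega\times(0,\delta)$. Both parts of Theorem 3.4 apply. □

For the rest of the section we take

$$
\mathcal U_{ad}=\{v\in L^2(Q):a\le v\le b\},\qquad a,b\in L^\infty(Q),\quad a<b\ \text{a.e.}\tag{14}
$$

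Let $\Pi$ be the pointwise projection onto $[a,b]$. Then (12) is equivalent to

$$
\bar v=\Pi(\rho/\nu)\quad\text{a.e. in }Q.\tag{15}
$$

A control $v\in\mathcal U_{ad}$ is free on the set

$$
\mathcal O_\delta(v)=\{a<v<b\}\cap Q_\delta,
$$

as one sees with $\beta=1_{Q_\delta}\min\{v-a,b-v\}$. On the state constraint we make the following assumptions, for a fixed $\delta\in(0,T)$.

**(K1)** $L\mathcal K_r$ has an interior point in $L^r(Q)$.

**(K2)** The state constraint is inactive on $(0,\delta)$ at every admissible state.

Condition (K1) is not a Slater condition, because the interior point need not come from an admissible pair. The main example is

$$
K=\{y\in X:\psi_-\le y\le\psi_+\},\tag{16}
$$

where $\psi_\pm\in\mathcal C(\overline Q)$, $\psi_-<\psi_+$ on $\overline Q$, and $\psi_-<0<\psi_+$ on the parabolic boundary $\overline\Sigma\cup(\overline\Omega\times\{0\})$.

**Lemma 3.7.** *Assume (10), (14), (16) and $r>r_*$. Then (K1) holds, and (K2) holds for all small $\delta$. If $r_*>2$, then (S) does not hold.*

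**Proof.** Take a smooth function lying strictly between $\psi_-$ and $\psi_+$, and cut it off near the parabolic boundary. This gives $z_0\in\mathcal C^\infty(\overline Q)\cap W$ with $\psi_-<z_0<\psi_+$ on $\overline Q$ and $Lz_0\in L^\infty(Q)$. By Lemma 2.3, $Lz_0$ is interior to $L\mathcal K_r$.

The same lemma gives $|y(x,t)|\le Ct^{\alpha(1-r_*/r)}$ for all admissible states. For small $\delta$ these states therefore stay at a positive distance from $\psi_\pm$ on $Q_\delta$. This proves (K2).

Under (S), the functions $\varepsilon Sk=\mathbb T(v_k)-\mathbb T(v_k-\varepsilon k)$ would be bounded in $L^\infty(Q)$, uniformly for $\|k\|_2\le1$. We would get $\|\phi\|_\infty\le C\|L\phi\|_2$ for all $\phi\in\mathcal C_c^\infty(Q)$. If $r_*>2$, this contradicts (5). □

**Lemma 3.8.** *Assume (10), (14), (K1) and (K2). If $\mathcal O_\delta(v)$ is thick for some admissible control $v$, then (H1) and (H2) hold. Moreover, there are two admissible controls that differ almost everywhere in $Q$.*

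**Proof.** The first assertion follows from the discussion before Proposition 3.3. Let $Lz_0$ be interior to $L\mathcal K_r$, let $v_0\in\mathcal U_{ad}$, and put $f_0=Lz_0-v_0$. By Proposition 3.3, for small $\varepsilon>0$ we can write

$$
h-\varepsilon(f_0-h)=Lz_1-v_1,\qquad z_1\in\mathcal K_r,\quad v_1\in\mathcal U_{ad}.
$$

The pair $(y_2,v_2)=(z_1+\varepsilon z_0,\,v_1+\varepsilon v_0)/(1+\varepsilon)$ is admissible, and $Ly_2=h+v_2$ is interior to $L\mathcal K_r$. Hence the controls $v_2+\eta(a-v_2)$ and $v_2+\eta(b-v_2)$ are admissible for small $\eta>0$. Their difference is $\eta(b-a)$. □

**Theorem 3.9.** *Let $\alpha$ be irrational. Assume (10), (14), (K1) and (K2), and suppose that $a\le-c$ and $b\ge c$ for a constant $c>0$. Then exactly one of the following holds.*

**(A)** *All admissible controls coincide almost everywhere on $Q_\delta$, and $v\in\{a,b\}$ almost everywhere there. For no $z_d\in L^2(Q)$ and no $\nu>0$ does (2) have a multiplier in $L^s(Q)$.*

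**(B)** *Two admissible controls differ on a subset of $Q_\delta$ of positive measure. For every $z_d\in L^2(Q)$ and every $\nu>0$, problem (2) has exactly one multiplier in $L^s(Q)$.*

*In particular, this alternative holds for the pointwise constraints (16) when $r>r_*$ and $\delta$ is small.*

**Proof.** We first show that

$$
\text{if a multiplier }\rho\text{ exists, then }|\mathcal O_\delta(\bar v)|>0.\tag{17}
$$

By (K2), relation (13) holds. Lemma 2.5 and $\bar p\in X$ then give $\rho(t)\in W_0^{1,s}(\Omega)$ for almost every $t\in(0,\delta)$. If $\mathcal O_\delta(\bar v)$ were a null set, (15) would give $|\rho|\ge\nu c$ almost everywhere on $Q_\delta$. For almost every $t\in(0,\delta)$, the function $\min\{|\rho(t)|,\nu c\}$ would then be a nonzero constant in $W^{1,s}_0(\Omega)$. This is impossible, and (17) follows.

Suppose that two admissible controls differ on a subset of $Q_\delta$ of positive measure. Their midpoint $v$ is admissible and $|\mathcal O_\delta(v)|>0$. This set is thick because $\alpha$ is irrational. By Lemma 3.8 and Theorem 3.4, a multiplier exists. By (17), the optimal control is itself free on a thick set, so the multiplier is unique. Thus (B) holds.

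Suppose instead that all admissible controls coincide on $Q_\delta$. By Lemma 3.8, $\mathcal O_\delta(v)$ is a null set for each of them. By (17), no multiplier exists. Thus (A) holds. □

The next theorem allows any order $\alpha$ and imposes no sign condition on $a$ and $b$.

**Theorem 3.10.** *Assume (10), (14), (K1) and (K2), and fix $\nu>0$. Consider the following statements.*

1. *The set $\mathcal O_\delta(v)$ is thick for some admissible control $v$.*
2. *Problem (2) has a multiplier in $L^s(Q)$ for every $z_d\in L^2(Q)$.*
3. *Problem (2) has a multiplier in $L^s(Q)$ for all $z_d$ in a nonmeagre subset of $L^2(Q)$.*

*Then 1 implies 2, and 2 implies 3. If $N\ge2$ or $\alpha<2/3$, the three statements are equivalent.*

**Proof.** Statement 1 implies 2 by Lemma 3.8 and Theorem 3.4, and 2 implies 3 by Baire's theorem. Now assume 3, with $N\ge2$ or $\alpha<2/3$.

*Step 1: a set on which the control is determined.* Choose admissible controls $v_n$ such that $|\mathcal O_\delta(v_n)|$ tends to its supremum over all admissible controls. The control $v_*=\sum_{n\ge1}2^{-n}v_n$ is admissible, and $\mathcal O_\delta(v_*)$ contains every $\mathcal O_\delta(v_n)$ up to a null set. So $v_*$ attains the supremum. By considering $(v+v_*)/2$, we see that every admissible $v$ equals $v_*$ almost everywhere on $Q_\delta\setminus\mathcal O_\delta(v_*)$.

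We show that this last set is null, which proves 1. Suppose that $B=\{v_*=a\}\cap Q_\delta$ has positive measure. The case of $b$ is the same after a change of signs.

*Step 2: an inequality for a ball of targets.* Let $z_d$ admit a multiplier $\rho$. By (13), $q=\bar p+\rho$ belongs to $\mathcal H^s_\delta$. By (15), $\rho\le\nu a$ on $B$. We also have

$$
\bar p=S^*Sh+S^*S\bar v-S^*z_d,
$$

and Lemma 2.3 bounds $\|S^*S\bar v\|_\infty$ in terms of $a$ and $b$. Therefore

$$
S^*z_d\le w-q\quad\text{a.e. on }B,\tag{18}
$$

where $w=S^*Sh+C_0$ and the constant $C_0$ does not depend on $z_d$.

Let $\mathcal Z_n$ be the set of $z_d\in L^2(Q)$ that satisfy (18) for some $q\in\mathcal H^s_\delta$ with $\|q\|_s\le n$. By weak compactness in $L^s(Q)$, each $\mathcal Z_n$ is closed. Their union is nonmeagre, so some $\mathcal Z_n$ contains a closed ball with centre $z_0$ and radius $\eta>0$.

Given $0\ne\phi\in\mathcal C_c^\infty(Q)$, take $z_d=z_0+\eta L^*\phi/\|L^*\phi\|_2$. We find $q_\phi\in\mathcal H^s_\delta$ with $\|q_\phi\|_s\le n$ and

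$$
\frac{\eta\,\phi}{\|L^*\phi\|_2}\le w-S^*z_0+|q_\phi|\quad\text{a.e. on }B.\tag{19}
$$

*Step 3: concentration.* Put $d=\min\{N,2\}$ and write $x=(x',x'')\in\mathbb R^d\times\mathbb R^{N-d}$. The variable $x''$ is absent if $N\le2$. Choose a cube $D=D'\times D''$ with $\overline D\subset\Omega$, a compact interval $\mathcal I\subset(0,\delta)$ and $M>0$ such that

$$
B'=B\cap(D\times\mathcal I)\cap\{w-S^*z_0\le M\}
$$

has positive measure. Since $d\le2$ and $s>1$, the space $W^{2,s}(D')$ embeds in $L^\infty(D')$. By Fubini's theorem and (7),

$$
\int_{D''}\|q_\phi(\cdot,x'',t)\|_{L^\infty(D')}\,dx''\le Cn\qquad(t\in\mathcal I).\tag{20}
$$

For an integer $\ell\ge1$, divide each side of $D'$ into $\ell$ equal parts and $\mathcal I$ into $\lceil\ell^{2/\alpha}\rceil$ equal parts. One of the resulting boxes $R\subset D'\times\mathcal I$ satisfies

$$
|B'\cap(R\times D'')|\ge c_0|R|,\qquad c_0=\frac{|B'|}{|D'\times\mathcal I|}>0,
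$$

where we reorder the variables in the obvious way. Let $(x'_R,t_R)$ be its centre, and put

$$
\phi_\ell(x,t)=\Phi\big(\ell(x'-x'_R),\,\ell^{2/\alpha}(t-t_R)\big)\chi(x'').
$$

The cut-off functions $\Phi$ and $\chi$ can be chosen independently of $\ell$ so that $\phi_\ell=1$ on $R\times D''$ and $\phi_\ell\in\mathcal C_c^\infty(Q)$ for large $\ell$. As in (5),

$$
\|L^*\phi_\ell\|_2\le C\ell^{\,2-d/2-1/\alpha},
$$

and the exponent is negative by our assumption on $N$ and $\alpha$. Integrate (19) over $B'\cap(R\times D'')$, use (20), and divide by $|R|$. This gives

$$
\frac{\eta c_0}{\|L^*\phi_\ell\|_2}\le M|D''|+Cn .
$$

The left side tends to infinity with $\ell$, which is a contradiction. □

We now show that the irrationality of $\alpha$ in Theorem 3.9 cannot be dropped.

**Proposition 3.11.** *Let $\alpha\in(0,1)$ be rational, $\nu>0$, $r\geq 2$, $r>r_*$, $a=-1$ and $b=1$.*

1. *There is a problem satisfying (10), (K1) and (K2) in which two admissible controls differ on a subset of $Q_\delta$ of positive measure, but no multiplier exists.*
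2. *There is a problem with $K=\{y\in X:|y|\le1\}$ and $h,z_d\in L^\infty(Q)$ which has infinitely many multipliers.*

**Proof.** Write $\alpha=m/n$ and $\mathbb D=-I_-^{1-\alpha}\partial_t$. On smooth functions vanishing near $t=T$, the operators $I_-^\gamma$, $\partial_t$ and $\Delta$ commute. Hence

$$
\mathbb D^n=I_-^{n-m}(-\partial_t)^n=(-\partial_t)^m .
$$

Take a ball $\Omega_0$ with $\overline\Omega_0\subset\Omega$, times $0<\delta<t_1<T$, and $0\ne\phi\in\mathcal C_c^\infty(\Omega_0\times(\delta,t_1))$. Set

$$
q=\sum_{i=0}^{n-1}\mathbb D^i\Delta^{n-1-i}\phi,\qquad g=L^*q=(\mathbb D-\Delta)q=(-\partial_t)^m\phi-\Delta^n\phi .
$$

The function $q$ is smooth and vanishes outside $\Omega_0\times[0,t_1)$. The function $g$ belongs to $\mathcal C_c^\infty(\Omega_0\times(\delta,t_1))$, and $g\ne0$, as the Fourier transform shows. Thus $q=S^*g$ and $q\ne0$.

*Proof of 1.* Let $h=0$ and

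$$
K=\Big\{y\in X:\int_Qgy\le-\|S^*g\|_1\Big\}.\tag{21}
$$

The set $L\mathcal K_r$ is the half-space $\{f:\int_Qqf\le-\|q\|_1\}$, so (K1) holds. Condition (K2) holds because $g=0$ on $Q_\delta$. A control in $\mathcal U_{ad}$ is admissible if and only if it equals $-\operatorname{sign}q$ on $\{q\ne0\}$. In particular, it can be chosen arbitrarily in $[-1,1]$ on $(\Omega\setminus\Omega_0)\times(0,T)$.

Take $\bar v=-\operatorname{sign}q$, with $\operatorname{sign}0=0$, and $z_d=\bar y=S\bar v$. This pair minimizes both terms of $J$ over $\mathcal A$, and $\bar p=0$. By (11), a multiplier satisfies $\int_Q\rho k\ge0$ whenever $\int_Qqk\le0$. So $\rho$ is a multiple of $q$, and (15) makes $\bar v$ almost everywhere equal to a continuous function. But $\bar v$ takes only the values $0,\pm1$ and is not almost everywhere constant on the connected set $Q$. Hence no multiplier exists.

*Proof of 2.* Choose $\bar y\in\mathcal C_c^\infty(Q)$ with $0\le\bar y\le1$ and $\bar y=1$ on the support of $g$. Choose $\rho_0\in\mathcal C^\infty(\overline Q)$, vanishing near $\Sigma$ and near $t=T$, with $\rho_0\le-\nu-\|q\|_\infty$ on $\overline\Omega_0\times[0,t_1]$. Put

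$$
\bar v=\Pi(\rho_0/\nu),\qquad h=L\bar y-\bar v,\qquad z_d=\bar y+L^*\rho_0+|g| .
$$

Then $(\bar y,\bar v)\in\mathcal A$ and $\bar p=-\rho_0-S^*|g|$. For $|\kappa|\le1$, the function $\rho_\kappa=\rho_0-\kappa q$ satisfies (15). It also satisfies (11), since for $z\in\mathcal K_r$

$$
\int_QL(z-\bar y)(\bar p+\rho_\kappa)=\int_Q(|g|+\kappa g)(1-z)\ge0 .
$$

So every $\rho_\kappa$ is a multiplier. □

For irrational $\alpha$, the constraint (21), with $h=0$, $a=-1$, $b=1$ and any nonzero $g\in\mathcal C_c^\infty(\Omega\times(\delta,T))$, shows that case (A) of Theorem 3.9 occurs. Indeed, $\mathcal C$ is then contained in the half-space $\{f:\int_QfS^*g\le0\}$. So $h=0$ is not interior to $\mathcal C$, and Lemma 3.8 and Proposition 3.3 rule out case (B).

Our last result explains why the multiplier must be sought outside $L^2(Q)$.

**Proposition 3.12.** *Assume (10), (14), (16) and $r>r_*>2$, and put $s_*=r_*/(r_*-1)<2$. Every multiplier belongs to $L^\sigma(Q)$ for all $1\le\sigma<s_*$. For irrational $\alpha$, there are bounded data for which the unique multiplier does not belong to $L^{s_*}(Q)$.*

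**Proof.** Let $z_0$ be as in the proof of Lemma 3.7. There is $\eta>0$ such that $z_0\pm Sf\in\mathcal K_r$ whenever $f\in L^r(Q)$ and $\|Sf\|_\infty\le\eta$. By (11) and homogeneity,

$$
\Big|\int_Q(\bar p+\rho)f\Big|\le C\|Sf\|_\infty\qquad(f\in L^r(Q)).
$$

Lemma 2.3, applied with every exponent in $(r_*,r]$, gives $\bar p+\rho\in L^\sigma(Q)$ for $\sigma<s_*$. Since $\bar p\in L^2(Q)$, the first assertion follows.

For the example take $\psi_\pm=\pm1$, $a=-1$, $b=1$ and $(x_0,t_0)\in Q$. By Lemma 2.3 there is $\mathbb G\in L^s(Q)$ with $\int_Q\mathbb Gf=(Sf)(x_0,t_0)$ for all $f\in L^r(Q)$. Choose $\bar y\in\mathcal C_c^\infty(Q)$ with $|\bar y|\le1$ and $\bar y(x_0,t_0)=1$, and put

$$
z_d=\bar y,\qquad\bar v=\Pi(-\mathbb G/\nu),\qquad h=L\bar y-\bar v .
$$

Then $\bar p=0$, and $\rho=-\mathbb G$ satisfies (15). It satisfies (11) as well, because the left side of (11) equals $1-z(x_0,t_0)$. By Theorem 3.9 it is the only multiplier.

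Take $\phi_\ell$ as in (5), with $\Phi(0)=1$. Then $\int_Q\mathbb G\,L\phi_\ell=1$. By (5), the sequence $L\phi_\ell$ is bounded in $L^{r_*}(Q)$ and tends to zero in $L^1(Q)$. It therefore tends weakly to zero in $L^{r_*}(Q)$. Hence $\mathbb G\notin L^{s_*}(Q)$. □

## 4. Concluding remarks

The existence result depends on memory and has no counterpart for the heat equation. For $\alpha=1$, the first example of Proposition 3.11 works with $m=n=1$ and $q=\phi$. Both constraints are then inactive on all of $Q_\delta$, and yet no multiplier exists. For every $\alpha<1$, Theorem 3.10 excludes this situation.

Two questions remain open here. The first is the necessity part of Theorem 3.10 when $N=1$ and $\alpha\ge2/3$; Theorem 3.9 has no such restriction. The second concerns rational $\alpha$. Our example of nonexistence uses an integral state constraint, and we do not know whether a similar example exists within the pointwise class (16).
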